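\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Information Theoretic Limits for Structured Sparse Recovery\\ through an Arbitrary Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a structured sparse unit vector $\beta$ from a Gaussian design $X$ and an observation $z=f(X\beta+\xi)$, where $f$ is an arbitrary function of the whole measurement vector. To $f$ and the noise law we attach one sequence of information densities, which records how much $z$ reveals about $X\beta$ at each precision. We prove a sufficient condition and a necessary condition for recovery with a prescribed error, for every $f$, every noise law and every family of supports. Both compare this sequence with an explicit entropy. For large sparsity they differ by a factor $1\pm\epsilon$ in the information and a constant factor in the error. The family enters only through the sparsity, the number of supports, and the largest number of supports sharing a coordinate. The main tools are Gaussian hypercontractivity and its reverse form.
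\end{abstract}

\section{Introduction}
Restricting the support of an $s$-sparse vector to a known family $\M$ makes the vector easier to estimate. In linear regression, $O(s+\log|\M|)$ Gaussian measurements are enough~\cite{BCDH}. Hegde, Indyk and Schmidt~\cite{HIS} described a large class of such families by weighted graphs and gave an efficient algorithm for them. Barik, Honorio and Tawarmalani~\cite{BHT} asked whether this many measurements are needed. They posed the question for the general model $z=f(X\beta+\xi)$ with $f:\R^n\to\R^n$, and proved a lower bound on a specially constructed graph. Their bound concerns estimators that see $z$ alone. Barik and Honorio~\cite{BH} treated estimators that also see $X$, on the same graph, for regression and classification.

In~\cite{BHT} the function $f$ is removed by the data processing inequality, so the bound is the same for all $f$. The actual limit depends strongly on $f$, and it is not determined by the total information in $z$. For example, $\sign(y_i)$ and $\sign(\sin\omega y_i)$ both give one unbiased bit per measurement, but the second requires about $s\log_2\omega$ more measurements when $\omega$ is large.

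We show that what matters is the precision at which the information sits. Let $\iota_k$ be the information that $z$ carries about a version of $X\beta$ blurred at scale $e^{-k}$. Let $\Lambda_{jk}$ be the entropy needed to refine a signal from precision $e^{-j}$ to precision $e^{-k}$. Informally, our main result, Theorem~\ref{thm:main}, reads
\[
\text{optimal error}\asymp e^{-j^*},\qquad
j^*=\min\{j\ge0:\ \iota_k-\iota_j\le\Lambda_{jk}\text{ for all }k>j\}.
\]
The theorem is non-asymptotic, and its constants do not depend on $f$, the noise, $\M$ or any dimension. The function $f$ may be discontinuous and may couple all the measurements.

Sharp limits have mostly been obtained for a fixed function applied to each measurement separately. They cover support recovery~\cite{AAS,SC}, priors with independent entries~\cite{BKMMZ,LBM}, and sparse binary vectors~\cite{RXZ,NZ}. One function that couples the measurements, sorting, has its own literature under the name of shuffled regression~\cite{HSS,LWX,GWX}. We know of no earlier characterization for a general $f$, even when $|\M|=1$. The classical theory of minimax rates~\cite{YB} works with divergences between pairs of laws. These can be uninformative here, since without noise all the laws may be mutually singular while recovery is still impossible.

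Several ingredients have precedents. Information densities are the usual way to handle a general channel~\cite{VH}. The idea of describing a channel by its behavior under added Gaussian noise appears in~\cite{Reeves}. Hypercontractivity was used in~\cite{KR} to study how a random subspace samples a set, and its reverse form was used in~\cite{LHV} to prove converses. Our ensemble is in the spirit of~\cite{BS}, where $\log|\M|$ is compared with the largest random weight of a member of $\M$.

Sections~\ref{sec:model} and~\ref{sec:wgm} define the observation model and the sparsity model. Section~\ref{sec:results} contains the main results, and Section~\ref{sec:examples} evaluates them in examples. Section~\ref{sec:conclusion} lists what remains open. Deferred proofs are in the appendix.

\section{Linear Prediction Model}
\label{sec:model}
Let $X\in\R^{n\times d}$ have independent $\mathcal N(0,1)$ entries, and let $\beta\in\R^d$ be an unknown unit vector. We observe $X$ and
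\begin{equation}\label{eq:model}
z=f(X\beta+\xi),
\end{equation}
where $f:\R^n\to\R^n$ is a known Borel function. The noise $\xi$ is independent of $X$ and has any known law, and $\xi=0$ is allowed. More generally, a \emph{link} is a Markov kernel $W$ from $\R^n$ to a Euclidean space, and $z\sim W(\cdot\,|\,X\beta)$. Our theorems hold for all links.

An estimator is a unit vector $\hat\beta(X,z)$. An even link cannot distinguish $\beta$ from $-\beta$, so we measure the error by
\[
\sin(\hat\beta,\beta)=\sqrt{1-\langle\hat\beta,\beta\rangle^2}
=\|\hat\beta\hat\beta^\top-\beta\beta^\top\|_F/\sqrt2 .
\]
This is the distance from $\beta$ to the line $\R\hat\beta$. It satisfies the triangle inequality, and $\min_\pm\|\hat\beta\pm\beta\|\le\sqrt2\sin(\hat\beta,\beta)$.

\subsection{Regression, Classification and Other Links}
Linear regression is the case $f(y)=y$, and classification is the case $f(y)=(\sign y_i)_{i\le n}$. The model also includes vector quantizers, hash functions, sorting, and the map sending $y$ to the ranks of its entries. For these links the data do not split into independent samples.

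\subsection{Information Profile}
Write $\gamma$ for the standard Gaussian measure on $\R^n$, and put $\delta_k=e^{-k}$ and $r_k=\sqrt{1-\delta_k^2}$. The vector $X\beta$ has law $\gamma$ for every $\beta$. We expand such a vector in independent Gaussian ``digits'' $\zeta_1,\zeta_2,\ldots\sim\gamma$:
\[
Z=\sum_{i\ge1}\sqrt{\delta_{i-1}^2-\delta_i^2}\;\zeta_i,\qquad
U_k=\frac1{r_k}\sum_{i\le k}\sqrt{\delta_{i-1}^2-\delta_i^2}\;\zeta_i\quad(k\ge1).
\]
Then $Z$ and $U_k$ have law $\gamma$, and given $Z$ we have $U_k\sim\mathcal N(r_kZ,\delta_k^2I)$.

\begin{defn}
Draw $z\sim W(\cdot\,|\,Z)$, and let $\ell_k(\cdot,z)$ be the conditional density of $U_k$ given $z$, with respect to $\gamma$. The \emph{information profile} of $W$ is the random sequence $\iota_0=0$, $\iota_k=\log\ell_k(U_k,z)$.
\end{defn}

The conditional law of $U_k$ is a Gaussian mixture, so $\ell_k$ exists and is positive. The mean of $\iota_k$ is the mutual information between $z$ and the first $k$ digits. The profile does not involve $d$ or the sparsity model.

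\section{Weighted Graph Model (WGM)}
\label{sec:wgm}
Let $G$ be a graph on $[d]$ with positive integer edge weights. Its weight-degree $\rho(G)$ is the largest number of edges of equal weight that meet at a vertex.

\begin{defn}[\cite{HIS}]
The $(G,s,g,B)$-WGM consists of the vertex sets of those forests in $G$ that have $s$ vertices, $g$ components and total weight at most $B$.
\end{defn}

We recall the known upper bound for comparison.

\begin{thm}[\cite{HIS}]
In linear regression on the $(G,s,g,B)$-WGM, an efficient algorithm achieves $\|\hat\beta-\beta\|=O(\|\xi\|/\sqrt n)$ from $n=O\big(s(\log\rho(G)+\log\frac Bs)+g\log\frac dg\big)$ measurements.
\end{thm}

Our results cover every WGM, and in fact every nonempty family $\M$ of $s$-subsets of $[d]$ with $s\ge2$. Let $\Theta$ be the set of unit vectors whose support lies in a member of $\M$. Let
\[
\Delta=\max_{v\in[d]}|\{S\in\M:v\in S\}|.
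\]
For $0\le j\le k$ define
\begin{equation}\label{eq:Lambda}
\Lambda_{jk}=L_j+(s-1)(k-j),\qquad
L_0=\log|\M|,\qquad L_j=\log\Delta\quad(j\ge1).
\end{equation}
Up to $O(s)$, this bounds the logarithm of the number of balls of radius $\delta_k$ needed to cover a ball of radius $\delta_j$ in $\Theta$. We also put $\Lambda^-_{0k}=\Lambda_{0k}$, and $\Lambda^-_{jk}=L_j+(s-2)(k-j)$ for $j\ge1$.

\section{Main Results}
\label{sec:results}

\subsection{Exact Recovery}
Whether exact recovery is possible depends on the slope of the profile and on $s$. The graph plays no role.

\begin{thm}\label{thm:exact}
Let $\dim W=\limsup_{k\to\infty}\iota_k/k$. If $\dim W>s-1$ almost surely, then some estimator satisfies $\P(\hat\beta=\pm\beta)=1$ for every $\beta\in\Theta$. If $\dim W<s-1$ almost surely, then every estimator satisfies $\inf_{\beta\in\Theta}\P(\hat\beta=\pm\beta)=0$.
\end{thm}

The appendix derives this from Theorem~\ref{thm:main}. Noiseless regression has $\dim W=n$. The quantity $\dim W$ is a counterpart, for links, of the information dimension of a source~\cite{WV}.

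\subsection{Approximate Recovery}

\begin{thm}\label{thm:main}
For each $\epsilon\in(0,\frac12]$ there is a constant $K$, depending only on $\epsilon$, such that the following hold for all $n,d$, every link and every family $\M$.
\begin{enumerate}
\item[(a)] For each integer $J\ge0$ there is an estimator with values in $\Theta$ such that, for every $\beta\in\Theta$,
\[
\P\big(\sin(\hat\beta,\beta)\le Ke^{-J}\big)\ \ge\
\P\big(\forall j\le J\ \exists k>j:\ \iota_k-\iota_j>(1+\epsilon)\Lambda_{jk}\big)-\epsilon .
\]
\item[(b)] Let $j=0$, or let $j\ge1$ and $s\ge3$. There is a prior on $\Theta$ under which every estimator satisfies
\[
\P\big(\sin(\hat\beta,\beta)>e^{-j}/K\big)\ \ge\
\P\big(\forall k>j:\ \iota_k-\iota_j\le(1-\epsilon)\Lambda^-_{jk}+s/\epsilon\big)-\epsilon .
\]
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:match}
Call $j$ \emph{stalled} at level $\lambda$ if $\iota_k-\iota_j\le\lambda\Lambda_{jk}$ for all $k>j$. Part (a) gives error $O(e^{-J})$ if no $j\le J$ is stalled at level $1+\epsilon$. For $s\ge\max(3,1/\epsilon)$, part (b) gives error $\Omega(e^{-j})$ if $j$ is stalled at level $1-2\epsilon$. Part (b) treats one $j$ at a time. Hence the two probabilities need not match for a link whose first stalled index is random and spread over many values.
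\end{remark}

\begin{remark}
The densities cannot be replaced by their means. A link that outputs $X\beta$ with probability $1/100$, and $0$ otherwise, has $\E\iota_k=nk/100$. Yet it is useless $99$ times out of $100$, however large $n$ is.
\end{remark}

Part (a) is proved in the appendix. The estimator maximizes a smoothed likelihood over the signal and over the amount of smoothing. We prove (b) here. For $|r|\le1$ we use the Ornstein--Uhlenbeck operator
\[
T_r\phi(x)=\int\phi\big(rx+\sqrt{1-r^2}\,v\big)\,d\gamma(v).
\]
It is self-adjoint, preserves $\int\phi\,d\gamma$, contracts $L^p(\gamma)$ for $p\ge1$, and satisfies $T_rT_{r'}=T_{rr'}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The first three steps treat $j=0$, and the fourth reduces the other cases to it. Write $\Lambda_k=\Lambda_{0k}$, and let $\mathcal E$ be the event on the right side of (b) for $j=0$. Below, $k_1$ is a sufficiently large integer depending only on $\epsilon$, and $c=\delta_{k_1}/4$.

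\paragraph{Constructing the ensemble}
Members of $\M$ may overlap heavily, so different supports need not give distant signals. We remedy this by giving each coordinate of $S$ an energy proportional to the information it carries about $S$.

\begin{lemma}\label{lem:prior}
For each $\eta\in(0,1)$ there are a prior $\pi$ on $\Theta$ and an integer $k_0$, the latter depending only on $\eta$, such that for all $u\in\Theta$ and $k\ge k_0$,
\[
\pi\{\beta:\sin(\beta,u)\le\delta_k\}\le e^{-(1-\eta)\Lambda_k}.
\]
\end{lemma}

Draw $\beta$ from this prior with $\eta=\epsilon/8$, and fix an estimator $\hat\beta$. Take a refining sequence of finite partitions that generates the Borel sets of the output space. By martingale convergence, there are a function $q$ with finitely many values and an estimator $\tilde\beta(X,q(z))$ such that
\begin{equation}\label{eq:quant}
\P\big(\sin(\hat\beta,\tilde\beta)>c\big)\le\epsilon/4 .
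\end{equation}
Given $q(z)$, the vector $Z=X\beta$ has a bounded density $\ell$ with respect to $\gamma$. The law of $q(z)$ does not depend on $\beta$. So, given $q(z)$, the pair $(\beta,X)$ has density $\ell(X\beta)$ with respect to the product of $\pi$ and the Gaussian law of $X$. We write $\E_0$ for expectation over a Gaussian $X$, with $\ell$ held fixed.

\paragraph{Bound on the moments of the likelihood}
The event $\mathcal E$ bounds typical values of the profile. The next lemma converts such bounds into bounds on moments.

\begin{lemma}\label{lem:moment}
Let $\theta\in(0,1)$, and let $k>a\ge1$ be integers with $e^{-2a}\le(1-\theta)/2$. Let $\phi_i(\cdot,z)$ be finitely many positive functions with $\sum_i\int\phi_i\,d\gamma\le1$ for each $z$, and let $|t_i|\le r_{k-a}$. Then
\[
A=\sum_i\big(T_{t_i}(\phi_i^\theta)(Z)\big)^{1/\theta}
\quad\text{satisfies}\quad
\P\big(A>e^{\iota_k+x}\big)\le e^{-x/2}\quad\text{for all }x\in\R .
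\]
\end{lemma}

Fix $\theta=1-10^{-5}$ and $a=7$. Let $\phi_k=T_{r_k}\ell$ and $A_k=(T_{r_k}(\phi_k^\theta))^{1/\theta}$. Apply Lemma~\ref{lem:moment} to the single function $\phi_k$, with index $k+a$. Outside an event of probability $\sum_{k\ge k_1}e^{-\epsilon k/8}\le\epsilon/4$, we get
\[
\log A_k(Z)\le\iota_{k+a}+\epsilon k/4\qquad\text{for all }k\ge k_1 .
\]
On $\mathcal E$ the right side is at most $h_k:=(1-\epsilon/2)\Lambda_k$, because $(s-1)a+s/\epsilon\le\epsilon(s-1)k/4$ for $k\ge k_1$. Define
\[
\ell^\circ=\ell\cdot\one\{\log A_k\le h_k\text{ for all }k\ge k_1\}.
\]
Averaging over $q(z)$, we obtain
\begin{equation}\label{eq:trim}
\E\int(\ell-\ell^\circ)\,d\gamma\le\P(\mathcal E^c)+\epsilon/4 .
\end{equation}
Since $T_{r_k}\ell^\circ\le\phi_k$, we also have, for $k\ge k_1$,
\begin{equation}\label{eq:renyi}
\int(T_{r_k}\ell^\circ)^{1+\theta}d\gamma
\le\int\phi_k^\theta\,T_{r_k}\ell^\circ\,d\gamma
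=\int A_k^\theta\,\ell^\circ\,d\gamma\le e^{\theta h_k}.
\end{equation}

\paragraph{Bound on pairs of signals}
We would like a second moment, but~\eqref{eq:renyi} controls only a moment of order below two. Also, $X\beta$ and $X\beta'$ are too strongly correlated for hypercontractivity when $\beta$ and $\beta'$ are close. Both problems disappear after conditioning on $Xb$ for a suitable third vector $b$ near the pair.

\begin{lemma}\label{lem:pair}
Let $\theta=1-10^{-5}$ and $a=7$. Let $\ell^\circ\ge0$ be bounded, with $\int\ell^\circ d\gamma\le1$ and $\int(T_{r_k}\ell^\circ)^{1+\theta}d\gamma\le e^{\theta h_k}$ for $k\ge k_1\ge1$. Append an independent Gaussian column to $X$. For any numbers $H_k$ there are random variables $0\le w_\beta\le\ell^\circ(X\beta)$, $\beta\in\Theta$, such that
\begin{align}
\E_0[\ell^\circ(X\beta)-w_\beta]&\le2\sum_{k\ge k_1}e^{5s-\theta(H_k-h_{k+a})},\label{eq:loss}\\
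\E_0[w_\beta w_{\beta'}]&\le e^{H_k}\qquad\text{if }\delta_{k+1}<\sin(\beta,\beta')\le\delta_k\text{ and }k\ge k_1 .\label{eq:pair}
\end{align}
\end{lemma}

Take $H_k=(1-\epsilon/4)\Lambda_k$. Then $H_k-h_{k+a}\ge(s-1)(\epsilon k/4-a)$, so~\eqref{eq:loss} is at most $\epsilon/4$. Let
\[
N=\int w_\beta\,\one\{\sin(\tilde\beta,\beta)\le2c\}\,d\pi(\beta).
\]
Two signals within $2c$ of $\tilde\beta$ are within $\delta_{k_1}$ of each other. Pairs at distance zero have measure zero by Lemma~\ref{lem:prior}. That lemma and~\eqref{eq:pair} therefore give
\[
\E_0N^2\le\sum_{k\ge k_1}e^{H_k-(1-\epsilon/8)\Lambda_k}
\le\sum_{k\ge k_1}e^{-\epsilon k/8}\le(\epsilon/4)^2 .
\]
So $\E_0N\le\epsilon/4$ for each value of $q(z)$. Adding~\eqref{eq:quant}, \eqref{eq:trim} and~\eqref{eq:loss} yields
\[
\P\big(\sin(\hat\beta,\beta)\le c\big)\le\P(\mathcal E^c)+\epsilon ,
\]
which is (b) for $j=0$.

\paragraph{Reduction of $j\ge1$ to $j=0$}
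Let $v$ belong to $\Delta$ supports, and let $\M'=\{S\setminus\{v\}:v\in S\in\M\}$. This family has $\Delta$ members, each of size $s-1\ge2$. Consider $\beta=r_j\mathbf u_v+\delta_j\beta'$, where $\mathbf u_v$ is a coordinate vector and $\beta'$ is a unit signal for $\M'$. Let $X_v$ be column $v$ of $X$, and let $X'$ consist of the other columns. Then $(X_v,z)$ is the output of a new link $W'$ applied to $X'\beta'$. On input $Z'$, this link draws $U\sim\gamma$ and $z\sim W(\cdot\,|\,r_jU+\delta_jZ')$, and returns $(U,z)$.

To find the profile of $W'$, take $U=U_j$ and $Z'=(Z-r_jU_j)/\delta_j$. The digits of $Z'$ are $\zeta_{j+1},\zeta_{j+2},\ldots$ Given $z$, the first $k$ digits of $Z$ have density $\ell_k(U_k,z)$ with respect to their unconditional law. Hence the profile of $W'$ is $(\iota_{j+i}-\iota_j)_{i\ge0}$.

Suppose $\sin(\hat\beta,\beta)\le c'\delta_j$ with $c'<1$. Deleting coordinate $v$ of $\hat\beta$ and normalizing then gives an estimate of $\beta'$ with error at most $c'$. Now apply the case $j=0$ to $W'$ and $\M'$, with $\epsilon/2$ in place of $\epsilon$. Since $2(s-1)/\epsilon\ge s/\epsilon$, this proves (b).
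\end{proof}

\section{Specific Examples}
\label{sec:examples}
Theorem~\ref{thm:main} splits a problem into two independent calculations: a count for the sparsity model and a profile for the link. In this section $s\ge3$ and $\epsilon\in(0,0.1]$ is fixed. Put
\[
L=\log|\M|,\qquad m=s+\log\Delta .
\]
The \emph{minimax error} $R$ is the infimum of all $t$ for which some estimator has $\P(\sin(\hat\beta,\beta)\le t)\ge2/3$ for every $\beta\in\Theta$. Proofs are in the appendix.

\subsection{Graph, tree and block sparsity models}
\begin{prop}\label{prop:count}
Let $G$ have girth greater than $s$ and $d\ge2s$ vertices. Suppose its edge weights are $1,\dots,b$, and each vertex meets exactly $\rho\ge2$ edges of each weight. If $1\le g<s$ and $B=b(s-g)$, then the $(G,s,g,B)$-WGM satisfies
\[
\log|\M|=(s-g)\log(\rho b)+g\log\tfrac dg+O(s),\qquad
\log\Delta=\log|\M|-\log\tfrac dg+O(s).
\]
\end{prop}

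In particular, for connected supports ($g=1$) the term $\log d$ appears in $L$ but not in $m$. It affects when recovery begins, but not the accuracy afterwards. Rooted subtrees of a binary tree have $\Delta=|\M|\le4^s$. Unions of $p$ out of $P$ equal blocks have $|\M|=\binom Pp$ and $\Delta=\binom{P-1}{p-1}$.

\subsection{Regression and classification}
For the two links considered in~\cite{BHT,BH}, we obtain matching bounds on every graph.

\begin{cor}\label{cor:basic}
(i) Let $f(y)=y$ and $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Then $R\asymp1$ if $n\le c(s+L)$, and $R\asymp\sqrt{m/n}$ if $n\ge C(s+L)$. All constants depend only on $\sigma$.

(ii) Let $f(y)=\sign y$ and $\xi=0$. Then $R\asymp1$ if $n\le(1-\epsilon)\log_2|\M|$, and $R\asymp\min(1,m/n)$ if $n\ge(1+\epsilon)\log_2|\M|$. All constants depend only on $\epsilon$.
\end{cor}

\subsection{Rank observations}
Suppose only the order of the measurements is recorded. This link is not entrywise. It needs fewer measurements than classification, and its error decays quadratically.

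\begin{cor}\label{cor:rank}
Let $f(y)$ be the vector of ranks of $y$, and let $\xi=0$.

(i) As $n\to\infty$, $R$ stays bounded away from zero if $n\le(1-\epsilon)(s-1+L/\log n)$, and $R\to0$ if $n\ge(1+\epsilon)(s-1+L/\log n)$.

(ii) If $n\ge C(s+L)$, then $R\asymp m/n^2$. The constants are absolute.
\end{cor}

\subsection{Periodic one-bit quantization}
Periodic quantizers were proposed in~\cite{Boufounos}. Their information sits at precision $1/\omega$, so the entropy has to be paid down to that scale.

\begin{cor}\label{cor:periodic}
Let $z_i=\sign\sin(\omega(X\beta)_i)$ and $n^*=\log_2|\M|+(s-1)\log_2\omega$. As $\omega\to\infty$, $R$ stays bounded away from zero if $n\le(1-\epsilon)n^*$, and $R\to0$ if $n\ge(1+\epsilon)n^*$.
\end{cor}

In both limits, $s$, $d$ and $\M$ may vary arbitrarily.

\section{Concluding Remarks}
\label{sec:conclusion}
Recovery in model~\eqref{eq:model} is governed by a comparison, across all precisions, between the information profile of the link and the entropy~\eqref{eq:Lambda}. The sparsity model matters only through $s$, $|\M|$ and $\Delta$. The proofs use a Gaussian design, a known link and a known signal norm. They do not identify the constant in the error, and they leave the gap described in Remark~\ref{rem:match}. Our estimator is an exhaustive search. It remains open which links and graphs allow the limit to be reached in polynomial time.

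\section{Appendix}
Below, $C$ and $c$ are positive constants whose values may change. They are absolute unless stated otherwise.

\subsection*{Standard tools}
Norms are taken in $L^p(\gamma)$, and $\phi,\phi'\ge0$.
\begin{enumerate}
\item[T1.] (Hypercontractivity~\cite{Nelson}.) If $|r|\le\theta\le1$, then $\int\phi\,T_r\phi'\,d\gamma\le\|\phi\|_{1+\theta}\|\phi'\|_{1+\theta}$.
\item[T2.] (Reverse hypercontractivity~\cite{Borell}.) If $0<\theta<1$ and $r^2\le(1-\theta)/2$, then $\|T_r\phi\|_{-1}\ge\|\phi\|_\theta$. Here $\|\phi\|_{-1}=(\int\phi^{-1}d\gamma)^{-1}$.
\item[T3.] (Maximal inequality~\cite{Stein}.) $\int\sup_{0<r<1}(T_r\phi)^2\,d\gamma\le C_0\int\phi^2d\gamma$ for an absolute constant $C_0$.
\item[T4.] On the unit sphere of $\R^s$, a cap of Euclidean radius $t\le2$ has normalized measure between $C^{-s}t^{s-1}$ and $C^st^{s-1}$.
\end{enumerate}
We use T2 in the following form. If $|r|<r'\le1$ and $1-r'^2\le\frac{1-\theta}2(1-r^2)$, then for positive $\phi$ and all $x$,
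\begin{equation}\label{eq:reverse}
\big(T_r(\phi^\theta)(x)\big)^{1/\theta}\le\Big(T_{r'}\big(1/T_{r/r'}\phi\big)(x)\Big)^{-1}.
\end{equation}
To see this, let $F(v)=\phi(rx+\sqrt{1-r^2}\,v)$ and $\kappa=\frac r{r'}\sqrt{\frac{1-r'^2}{1-r^2}}$. Then $T_\kappa F(v)=T_{r/r'}\phi(r'x+\sqrt{1-r'^2}\,v)$ and $\kappa^2\le(1-\theta)/2$, so T2 applies to $F$.

For each nonempty $S\subseteq[d]$, fix a maximal $\delta_{k+1}$-separated subset $\mathcal N_k(S)$ of the unit sphere of $\R^S$. Every point of that sphere is within $\delta_{k+1}$ of $\mathcal N_k(S)$.

\subsection*{Proof of Lemma~\ref{lem:prior}}
\begin{proof}
Let $L=\log|\M|$, and draw $S=\{i_1<\dots<i_s\}$ uniformly from $\M$. Let $p(i_t\,|\,i_{<t})$ be the conditional probability of its $t$th element given the earlier ones. Give $i_t$ the weight $\omega_{i_t}(S)=-\log p(i_t\,|\,i_{<t})$. The weights of every $S$ sum to $L$. For a fixed $s$-set $S_0$ we claim that
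\begin{equation}\label{eq:spread}
\E\exp\Big(\sum_{i\in S\cap S_0}\omega_i(S)\Big)
=\sum_{S\in\M}\ \prod_{t:\,i_t\notin S_0}p(i_t\,|\,i_{<t})\le4^s .
\end{equation}
Group the sets $S$ according to $S\cap S_0$ and $\{t:i_t\in S_0\}$. There are at most $4^s$ groups, and within a group the elements at these positions are fixed. Summing over the other elements, from the last to the first, shows that each group contributes at most $1$.

Let $x_S\in\R^S$ be the unit vector with entries $\sqrt{\omega_i(S)/L}$, or any unit vector of $\R^S$ if $L=0$. Put $\alpha=\sqrt\eta/2$. Given $S$, draw $\beta$ uniformly from the cap of radius $\alpha$ around $x_S$ in the unit sphere of $\R^S$. This defines $\pi$.

Let $u$ be supported in $S_0\in\M$, and suppose $\sin(\beta,u)\le\delta_k\le\alpha$. Then $\|\beta_{S\setminus S_0}\|\le\delta_k$, so $\|(x_S)_{S\setminus S_0}\|\le2\alpha$. Thus the weights in $S\cap S_0$ sum to at least $(1-\eta)L$. By~\eqref{eq:spread}, the probability of drawing such an $S$ is at most $4^se^{-(1-\eta)L}$.

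Given $S$, the vectors with $\sin(\beta,u)\le\delta_k$ lie in two caps of radius $3\delta_k$. By T4 they have conditional probability at most $C^s(\delta_k/\alpha)^{s-1}$. The product of the two bounds is at most $(C/\alpha)^se^{-(1-\eta)L-(s-1)k}$. This is at most $e^{-(1-\eta)\Lambda_k}$ once $\eta k\ge2\log(C/\alpha)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:moment}}
\begin{proof}
Let $\psi_i=T_{t_i/r_k}\phi_i$ and $\psi=\sum_i\psi_i$. Given $(Z,z)$, the vector $U_k$ has law $\mathcal N(r_kZ,\delta_k^2I)$. By~\eqref{eq:reverse} with $r=t_i$ and $r'=r_k$, the $i$th term of $A$ is at most the conditional harmonic mean of $\psi_i(U_k)$. Harmonic means are superadditive. Hence $A\le1/\E[1/\psi(U_k)\,|\,Z,z]$, and so $\E[A/\psi(U_k)]\le1$.

By the definition of $\ell_k$, we also have $\E[\psi(U_k)e^{-\iota_k}]=\E\int\psi\,d\gamma\le1$. The Cauchy--Schwarz inequality gives $\E\sqrt{Ae^{-\iota_k}}\le1$. Markov's inequality finishes the proof.
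\end{proof}

\subsection*{Proof of Lemma~\ref{lem:pair}}
\begin{proof}
Give the appended column the index $0$, with coordinate vector $\mathbf u_0$. Signals vanish on this coordinate. An \emph{anchor} of $\beta$ at level $k\ge k_1$ is a unit vector
\[
b=\frac{v+\delta_k\mathbf u_0}{\sqrt{1+\delta_k^2}},\qquad
v\in\mathcal N_k(S),\quad\emptyset\ne S\subseteq\supp\beta,\quad\min_\pm\|v\pm\beta\|\le4\delta_k .
\]
By a volume comparison, $\beta$ has at most $2^s\cdot2(1+8e)^s\le e^{5s}$ anchors at each level. For each of them, $\tau=\sin(b,\beta)$ satisfies
\begin{equation}\label{eq:tau}
\delta_k^2/2\le b_0^2\le\tau^2\le17\delta_k^2 .
\end{equation}

\paragraph{Truncation}
Fix an anchor $b$ at level $k$. Put $Y=Xb$ and $\alpha=\langle b,\beta\rangle$. Then $X\beta=\alpha Y+\tau V$, where $V\sim\gamma$ is independent of $Y$. For fixed $Y$ define
\[
\phi(x)=\ell^\circ(\alpha Y+\tau x),\qquad\psi=T_{\sqrt\theta}\,\phi,\qquad
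\Xi=T_{\sqrt\theta}(\psi^\theta)+\Big(\int\phi\,d\gamma\Big)^\theta .
\]
Call $b$ \emph{good} for $\beta$ if $\Xi(V)\le e^{\theta H_k}$. Let $w_\beta=\ell^\circ(X\beta)$ if all anchors of $\beta$ at all levels are good, and let $w_\beta=0$ otherwise.

Put $\tilde r=\sqrt{1-(1-\theta)\tau^2}$, which is at most $r_{k+a}$ by~\eqref{eq:tau}. We have $\psi(V)=T_{\tilde r}\ell^\circ\big((\alpha Y+\sqrt\theta\,\tau V)/\tilde r\big)$, and the argument has law $\gamma$. Self-adjointness, Jensen's inequality and contraction give
\[
\E_0[\ell^\circ(X\beta)\,\Xi(V)]
=\E_0\Big[\int\psi^{1+\theta}d\gamma+\Big(\int\psi\,d\gamma\Big)^{1+\theta}\Big]
\le2\int(T_{\tilde r}\ell^\circ)^{1+\theta}d\gamma\le2e^{\theta h_{k+a}} .
\]
Markov's inequality and a sum over the anchors prove~\eqref{eq:loss}.

Next let $\bar\phi=\phi\,\one\{\Xi\le e^{\theta H_k}\}$ and $\mu=\int\bar\phi\,d\gamma$. Then $\E_0\mu\le1$. Also $\mu\le e^{H_k}$, because $\bar\phi$ vanishes identically if $\int\phi\,d\gamma>e^{H_k}$. Since $T_{\sqrt\theta}\bar\phi\le\psi$,
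\[
\int(T_{\sqrt\theta}\bar\phi)^{1+\theta}d\gamma\le\int\bar\phi\,T_{\sqrt\theta}(\psi^\theta)\,d\gamma\le e^{\theta H_k}\mu .
\]
Consequently,
\begin{equation}\label{eq:norm}
\|T_{\sqrt\theta}\bar\phi\|_{1+\theta}^2
\le\mu\cdot\mu^{\frac{1-\theta}{1+\theta}}e^{\frac{2\theta}{1+\theta}H_k}\le\mu\,e^{H_k}.
\end{equation}

\paragraph{A common anchor}
Let $\delta_{k+1}<\sin(\beta,\beta')\le\delta_k$, and put $S=\supp\beta\cap\supp\beta'$. The part of $\beta$ outside $S$ has norm at most $\delta_k$. So $\beta_S/\|\beta_S\|$ is within $\sqrt2\,\delta_k$ of $\beta$, and within $2\sqrt2\,\delta_k$ of one of $\pm\beta'$. Its nearest point in $\mathcal N_k(S)$ therefore defines an anchor $b$ of both signals.

Use primes for the quantities attached to $\beta'$. The pair $(V,V')$ is jointly Gaussian and independent of $Y$, with some correlation $r$. The Gram determinant of $b,\beta,\beta'$ equals $\tau^2\tau'^2(1-r^2)$. It also equals $\sin^2(\beta,\beta')$ times the squared distance from $b$ to the span of $\beta$ and $\beta'$. That distance is at least $b_0$. By~\eqref{eq:tau},
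\[
1-r^2\ge\frac{\delta_{k+1}^2\,\delta_k^2/2}{17^2\,\delta_k^4}>2\cdot10^{-4},
\qquad\text{and so}\qquad|r|\le\theta^2 .
\]
Write $T_r=T_{\sqrt\theta}\,T_{r/\theta}\,T_{\sqrt\theta}$. By T1 and~\eqref{eq:norm},
\[
\E_0[w_\beta w_{\beta'}\,|\,Y]\le\int\bar\phi\,T_r\bar\phi'\,d\gamma
\le\|T_{\sqrt\theta}\bar\phi\|_{1+\theta}\|T_{\sqrt\theta}\bar\phi'\|_{1+\theta}
\le e^{H_k}\sqrt{\mu\mu'} .
\]
Since $\E_0\sqrt{\mu\mu'}\le1$, this proves~\eqref{eq:pair}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}(a)}
\begin{proof}
Put $\eta=\epsilon/16$ and $\theta=1-2\eta$. Let $a$ be the least integer with $e^{-2a}\le\eta$. The constants $K_1,K_2,K_3$ below depend only on $\epsilon$ and are chosen in this order, with $K_3$ an integer. We take $K=e^{K_3+a}$. The claim is then trivial unless $J>K_3+a$, which we assume.

Let $\mathcal A$ be the event on the right side of (a), with $k$ further restricted to $k\le\bar k$. Choose $\bar k>J$ so large that this restriction costs probability at most $\epsilon/4$. On $\mathcal A$, let $k^*$ maximize $\iota_k-(1+\epsilon)(s-1)k$ over $0\le k\le\bar k$. The definition of $\mathcal A$ implies
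\begin{equation}\label{eq:kstar}
k^*>J,\qquad\iota_{k^*}-\iota_j>(1+\epsilon)\Lambda_{jk^*}\quad\text{for all }j\le J .
\end{equation}

\paragraph{The estimator}
Define
\[
\Phi_k=\sup_{0<r<1}\big(T_r\sqrt{\ell_k(\cdot,z)}\big)^2 .
\]
By T3, $\int\Phi_k\,d\gamma\le C_0$ for each $z$. A \emph{candidate} is a triple $(k,S',b)$ with $J\le k\le\bar k$, $S'\in\M$ and $b\in\mathcal N_k(S')$. The estimator returns the vector $b$ of a candidate that maximizes
\[
\log\Phi_k(Xb)-(1+8\eta)(s-1)k .
\]
Fix $\beta$ supported in $S\in\M$, and put $Z=X\beta$. Draw the digits of $Z$ from their conditional law given $Z$, independently of everything else. Given $(Z,z)$, the vector $Xb$ has law $\mathcal N(tZ,(1-t^2)I)$ with $t=\langle b,\beta\rangle$, and it is independent of the digits.

\paragraph{A nearby candidate scores well}
Choose $b_k\in\mathcal N_k(S)$ with $\|b_k-\beta\|\le\delta_{k+1}$. Apply~\eqref{eq:reverse} with exponent $\frac12$, $\phi=\sqrt{\ell_k}$, $r=r_k$ and $r'=\langle b_k,\beta\rangle$. This is allowed because $e^{-2}\le\frac14$. Since $T_{r/r'}\sqrt{\ell_k}\le\sqrt{\Phi_k}$, we obtain
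\[
\E[e^{\iota_k/4}\,|\,Z,z]^2\cdot\E[\Phi_k(Xb_k)^{-1/2}\,|\,Z,z]\le1 .
\]
Conditional independence and Jensen's inequality give $\E[(e^{\iota_k}/\Phi_k(Xb_k))^{1/4}]\le1$. So for large $K_1$, with probability at least $1-\epsilon/4$,
\[
\log\Phi_k(Xb_k)\ge\iota_k-\eta(k-J)-K_1\qquad\text{for all }k\ge J .
\]
Suppose that this event and $\mathcal A$ both occur. Compare the winning candidate $(k,S',b)$ with $(k^*,S,b_{k^*})$ and use~\eqref{eq:kstar}. It follows that the winner satisfies
\begin{equation}\label{eq:winner}
\log\Phi_k(Xb)\ge\iota_j+(1+8\eta)\Lambda_{jk}-K_1\qquad\text{for all }j\le J .
\end{equation}

\paragraph{Distant candidates do not}
Put a candidate in class $0$ if $S'\cap S=\emptyset$. For $a<j\le J-K_3$, put it in class $j$ if $S'\cap S\ne\emptyset$ and $\delta_{j-a}<\sin(b,\beta)\le\delta_{j-a-1}$. A candidate in no class has error at most $Ke^{-J}$. It therefore suffices to show that, with probability at least $1-\epsilon/2$, no candidate of any class $j$ satisfies the $j$th inequality in~\eqref{eq:winner}.

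At most $s\Delta$ supports meet $S$. By T4, the number of candidates of class $j$ with a given $k$ is at most $N_{jk}=e^{\Lambda_{jk}+K_2s}$.

In class $0$, the vector $Xb$ is independent of $z$. Markov's inequality bounds the failure probability for this class by
\begin{equation}\label{eq:class0}
\sum_{k\ge J}C_0\exp(K_1+K_2s-8\eta\Lambda_{0k}).
\end{equation}
For a nonempty class $j>a$, define the following functions of $(Z,z)$:
\[
M_{k,b}=\big(T_{\langle b,\beta\rangle}(\Phi_k^\theta)(Z)\big)^{1/\theta},\qquad
A_j=\sum_{(k,S',b)\text{ in class }j}\frac{\eta e^{-\eta(k-j)}}{N_{jk}}\,M_{k,b}.
\]
The coefficients in $A_j$ sum to at most $1$, and $|\langle b,\beta\rangle|\le r_{j-a}$. Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:Aj}
\P\big(A_j>e^{\iota_j+\eta(J-j)}\big)\le\sqrt{C_0}\,e^{-\eta(J-j)/2}.
\end{equation}
Note that $J-j\le k-j\le\Lambda_{jk}$. So outside the event in~\eqref{eq:Aj}, the $j$th inequality in~\eqref{eq:winner} implies
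\[
\Phi_k(Xb)\ge A_j\,e^{(1+7\eta)\Lambda_{jk}-K_1}.
\]
By Markov's inequality for $\Phi_k^\theta$, the probability of this given $(Z,z)$ is at most
\[
(M_{k,b}/A_j)^\theta\,e^{K_1-\theta(1+7\eta)\Lambda_{jk}} .
\]
For fixed $k$, the bound $x^\theta\le1+x$ and the definition of $A_j$ show that the factors $(M_{k,b}/A_j)^\theta$ sum to at most $2\eta^{-1}e^{\eta\Lambda_{jk}}N_{jk}$. Also $\theta(1+7\eta)\ge1+4\eta$. The remaining failure probability for class $j$ is thus at most
\begin{equation}\label{eq:classj}
\sum_{k\ge J}2\eta^{-1}\exp(K_1+K_2s-3\eta\Lambda_{jk}).
\end{equation}
Add~\eqref{eq:class0} to the sums of~\eqref{eq:Aj} and~\eqref{eq:classj} over $j\le J-K_3$. We have $\Lambda_{jk}\ge(s-1)(k-j)$ and $s\le2(s-1)$. Hence the total is at most $\epsilon/2$ when $K_3$ is large, uniformly in $s$ and $J$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Suppose $\dim W>s-1$ almost surely. For each $i\ge1$ choose $\epsilon_i\le2^{-i}$ with $\P(\dim W>(1+\epsilon_i)(s-1))\ge1-2^{-i}$. On that event the condition in Theorem~\ref{thm:main}(a) holds for every $J$. Taking $J$ large gives an estimator $\hat\beta_i$ with $\P(\sin(\hat\beta_i,\beta)>2^{-i})\le2^{1-i}$ for all $\beta\in\Theta$. By the Borel--Cantelli lemma, $\hat\beta_i\hat\beta_i^\top\to\beta\beta^\top$ almost surely. The limit determines $\pm\beta$.

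Suppose $\dim W<s-1$ almost surely. Then the probability of the event in Theorem~\ref{thm:main}(b), with $j=0$, tends to $1$ as $\epsilon\to0$. This gives the second claim.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:count}}
\begin{proof}
The graph is regular of degree $D=\rho b$. A forest is specified by $g$ roots, together with the $s-g$ edges it uses among the $sD$ edge ends met in a breadth-first search. Since $\binom{sD}{s-g}\le e^sD^{s-g}$, we get $|\M|\le\binom dge^sD^{s-g}$. Taking a given vertex as one of the roots gives $\Delta\le\binom d{g-1}e^sD^{s-g}$.

Conversely, there are at least $d(D-1)^{s-g}$ directed paths with $s-g$ edges, and each has weight at most $B$. Each can be completed by $g-1$ isolated vertices in at least $\binom{d-s}{g-1}\ge(d/2g)^{g-1}$ ways. A set of $s$ vertices induces a forest, so it arises at most $s^2$ times. This gives the lower bound on $|\M|$. Finally, $\Delta\ge s|\M|/d\ge g|\M|/d$.
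\end{proof}

\subsection*{Proofs of Corollaries~\ref{cor:basic}--\ref{cor:periodic}}
We apply Theorem~\ref{thm:main} with a parameter of at most $0.1$. If the event in (a) has probability at least $0.8$, then $R\le Ke^{-J}$. If the event in (b) has probability at least $0.5$, then $R\ge e^{-j}/K$. When $z$ takes finitely many values, put $D_0=-\log\P(z)$ and $D_k=-\log\P(z\,|\,U_k)\ge0$. Then $\iota_k-\iota_j=D_j-D_k$, and $\E D_k$ is the conditional entropy of $z$ given $U_k$.

\paragraph{Regression}
Constants here depend on $\sigma$. For $k>j$, the difference $\iota_k-\iota_j$ is the information density of $n$ independent Gaussian pairs. Its mean is
\[
I_{jk}=\frac n2\log\frac{\sigma^2+\delta_j^2}{\sigma^2+\delta_k^2}\asymp n\delta_j^2 .
\]
Its variance is at most $2I_{jk}$, and $\E e^{\iota_k-\iota_j}=e^{2I_{jk}}$. So with probability at least $0.9$, we have $\iota_k-\iota_j\le2I_{jk}+(k-j)/2+5$ for all $k>j$. Part (b) therefore applies whenever $n\delta_j^2\le c(s+L_j)$. This gives both lower bounds.

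For the upper bound take $k=j+1$, and let $J$ be the largest integer with $n\delta_J^2\ge Cm$. By Chebyshev's inequality, $\iota_{j+1}-\iota_j\ge I_{j,j+1}/2>2\Lambda_{j,j+1}$ for all $j\le J$, except with probability $\sum_{j\le J}8/I_{j,j+1}\le0.1$.\qed

\paragraph{Classification}
Let $F$ be the standard normal distribution function and $h$ the binary entropy. For $k\ge1$, the conditional entropy of one sign is $\E h(F(r_kU_{k,1}/\delta_k))\le C\delta_k$. Hence $\E D_k\le Cn\delta_k$.

Take the least $j\ge1$ with $Cn\delta_j\le m/4$. With probability at least $\frac12$ we have $\iota_k-\iota_j\le D_j\le m/2$ for all $k$. So $R\ge c\min(1,m/n)$. Also $\iota_k\le D_0=n\log2$, which settles the case $n\le(1-\epsilon)\log_2|\M|$.

For the upper bound we may assume that $n/m$ exceeds a large constant depending on $\epsilon$. Let $k=\lceil\log(n/m)\rceil$ and $J=k-k_0$, for a large constant $k_0$. With probability at least $0.9$, $D_k\le Cm$. Every coordinate with $|r_jU_{j,i}|\le\delta_j$ adds at least $-\log F(1)$ to $D_j$. By Chebyshev's inequality, $D_j\ge cn\delta_j$ except with probability $C/(n\delta_j)$. These probabilities sum to at most $0.1$ over $1\le j\le J$. For such $j$,
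\[
D_j-D_k\ge m(ce^{k-j}-C)>2m(k-j)\ge2\Lambda_{jk}.
\]
For $j=0$ we have $\iota_k\ge n\log2-Cm>(1+\epsilon/2)(L+mk)$, because $mk/n$ is small. Part (a) gives $R\le Cm/n$, with $C$ depending on $\epsilon$.\qed

\paragraph{Ranks}
Here $D_0=\log n!$, which lies between $n\log n-n$ and $n\log n$. The ranks are determined by the signs of the $\binom n2$ differences $Z_i-Z_{i'}$. The entropy bound for one sign therefore gives $\E D_k\le Cn^2\delta_k$.

For any link, the law of $U_k$ given $z$ is a mixture of Gaussians with covariance $\delta_k^2I$. Hence $\iota_k\le nk+\|U_k\|^2/2$. With probability $1-o(1)$ we have $\|U_k\|^2\le2n$ for all $k\le\log n$, and then
\begin{equation}\label{eq:rank}
\iota_k\le n\min(k+1,\log n)\qquad\text{for all }k .
\end{equation}

(i) If $n\le(1-\epsilon)(s-1+L/\log n)$, then~\eqref{eq:rank} gives $\iota_k\le(1-\epsilon)\Lambda_{0k}+s$, and (b) applies. For the other direction take $k=\lceil\log n\rceil$ and $J=\lfloor\sqrt{\log n}\rfloor$. With probability at least $0.9$, $D_k\le Cn$. Together with~\eqref{eq:rank}, this gives, for all $j\le J$,
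\[
\iota_k-\iota_j\ge(1-o(1))\,n\log n>(1+\epsilon/2)\Lambda_{jk}.
\]

(ii) The lower bound follows as for classification, with $n^2$ in place of $n$. For the upper bound let $n\ge C_1(s+L)$ with $C_1$ large. Take $k=\lceil\log(n^2/m)\rceil$ and $J=k-\lceil2\log(eC_1)\rceil$. With probability at least $0.9$, $D_k\le Cm$.

If $n\delta_j\ge e^4$, then~\eqref{eq:rank} gives $D_j\ge\frac n2\log(n\delta_j)$. If $n\delta_j<e^4$, take $\lfloor2/\delta_j\rfloor$ disjoint cells of length $\delta_j$ in $[-1,1]$. Count the cells that contain at least two coordinates of $r_jU_j$. This count has mean at least $cn^2\delta_j$. Its variance is at most its mean, by negative association of multinomial counts. Each such cell supplies a pair for which either order has conditional probability at most $F(1)$, and these pairs are conditionally independent. Hence $D_j\ge cn^2\delta_j$, except with probability $C/(n^2\delta_j)$.

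Thus, with probability at least $0.9$, all $j\le J$ satisfy
\[
D_j\ge cn\log(1+n\delta_j)\ge cC_1m\log\Big(1+\frac{e^{k-j}}{eC_1}\Big)\ge\frac{cC_1}2\,m(k-j).
\]
The middle step uses $n\ge C_1m$ and the fact that $t\log(1+y/t)$ increases in $t$. So $D_j-D_k>2\Lambda_{jk}$ for $1\le j\le J$. The same holds for $j=0$, since $D_0\ge\frac n2\log n$ and $\Lambda_{0k}\le3(n/C_1)\log n$. Part (a) gives $R\le Cm/n^2$.\qed

\paragraph{Periodic quantization}
Let $\kappa=\log\omega$. The bits are independent and unbiased, so $\iota_k\le D_0=n\log2$. The Fourier series of the square wave gives $|\E[z_i\,|\,U_k]|\le2\exp(-\omega^2\delta_k^2/2)$ when $\omega\delta_k\ge1$. Hence
\[
\iota_k\le2n\exp(-\omega^2\delta_k^2/2)=o(n/\kappa)\qquad\text{for }k\le\kappa-\sqrt\kappa .
\]
Suppose $n\le(1-\epsilon)n^*$. For these $k$ the bound is $o(L+s)$. For all larger $k$ we have $\Lambda_{0k}\ge(1-o(1))n^*\log2$. So (b) applies with $j=0$ and $\epsilon/2$.

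Suppose $n\ge(1+\epsilon)n^*$. Take $k=\lceil\kappa+\sqrt\kappa\rceil$ and $J=\lfloor\kappa-\sqrt\kappa\rfloor$. Since $\omega\delta_k\to0$, each $z_i$ equals $\sign\sin(\omega r_kU_{k,i})$ with probability $1-o(1)$. Fano's inequality gives $\E D_k=o(n)$. With probability $1-o(1)$, all $j\le J$ then satisfy $\iota_k-\iota_j\ge(1-o(1))n\log2$. Since $\Lambda_{jk}\le(1+o(1))n^*\log2$, part (a) applies with $\epsilon/2$, and $R\to0$.\qed

\end{document}
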